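# Identifying nonlinear causal models with perturbed latent confounders from unknown additive interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbations of unknown strength can reveal causal relations even when they also act on latent confounders. Taeb, Gamella, Heinze-Deml and Bühlmann showed this for linear Gaussian models, assuming either few latent variables with dense effects or approximately known latent perturbations. We remove linearity and both conditions, in exchange for richer heterogeneity. The interventions are additive and Gaussian, the latent law moves in an unknown smooth finite-dimensional family, and the unobserved intervention means, variances and latent parameters range over an open set.

For smooth mechanisms with additive confounding and interventions on all observed variables, we determine the local equivalence class for *every* such latent family. The structural residuals are identified up to an affine map, and the mechanisms are ambiguous only if the latent perturbations imitate a Gaussian intervention. For arbitrary measurable mechanisms with a given target set, all interventional distributions of the targets are identified under a curvature condition. This condition holds in every acyclic model with unperturbed latent variables, and for generic mechanisms whatever the latent family. Finally, for weak and possibly non-Gaussian interventions on all variables, a spectral algorithm consistently estimates average total effects from quadratically many environments, under smoothness and rank conditions.

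## 1 Introduction

Data on a system are often collected in many environments, such as hospitals, time periods or experimental conditions. The environment is rarely a valid instrument. It may act directly on the treatment, the response and their hidden common causes, and usually nobody records how.

Taeb et al. (2021) formalized this situation by the linear Gaussian model $X=BX+\Gamma H+\epsilon+\delta$, where both the additive intervention $\delta$ and the law of the latent vector $H$ change with the environment. They proved that without restrictions on the latent effects, every directed acyclic graph (DAG) fits the data. They restored identifiability in two regimes: few latent variables with dense effects on a sparse graph, and approximately known latent perturbations. They left the nonlinear case open.

Linearity might well be indispensable here. The linear theory diagonalizes covariance matrices, and Kolesár and Plagborg-Møller (2025) show that the related strategy of identification by heteroskedasticity leaves very large identified sets in nonparametric models.

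In this paper we show that linearity can be dropped when the environments move the means as well as the variances of the interventions. We allow any number of latent variables, whose law depends smoothly on finitely many unknown parameters. We observe the unlabelled laws of $X$ as all environment parameters range over an open set, which may be arbitrarily small.

Our starting point is that raising the variance of a Gaussian intervention is the same as averaging over its mean. The observed family of laws therefore solves one heat equation for each intervened variable, whatever the mechanisms. We prove that these equations can be recovered from the family, and that they determine the causal effects. There are three main results.

1. **Additive confounding (Theorem 3).** With smooth mechanisms and all variables intervened on, we characterize the locally equivalent additive models for every latent family. No genericity, sparsity or faithfulness is assumed. The only possible ambiguity is an affine mixing of residuals, so the impossibility found by Taeb et al. does not extend to the nonlinear part of the model.

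2. **Arbitrary mechanisms (Theorems 9 and 10).** Shifts of single interventions are directions in which the observed family has zero curvature. If no other such direction translates the law of an observed variable, all interventional distributions of the targets are identified among models with those targets. This is always so when the latent variables are unperturbed, and generically so otherwise.

3. **Finitely many environments (Theorem 14).** With $p$ observed variables, all weakly intervened on, and $r$ latent parameters, $\binom{p+r+2}{2}+p$ environments suffice to estimate all average total effects. This needs smoothness and rank conditions, but not Gaussian interventions.

### 1.1 Related work

backShift and the Causal Dantzig (Rothenhäusler et al., 2015, 2019) treat unknown additive interventions in linear models with unperturbed confounders, as does much of the work following Rigobon (2003). Xu et al. (2026) allow changing confounding in linear models whose noise variables are identifiable. Methods based on conditional independence (Mooij et al., 2020; Jaber et al., 2020) are nonparametric, but under pervasive confounding they return large equivalence classes.

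For nonlinear models, Montagna and Locatello (2026) need only three environments but exclude confounders. Saengkyongam and Silva (2020) and Li et al. (2024) allow confounding through additive, jointly Gaussian errors. Identifiability up to affine maps is known for exponential-family, Gaussian-mixture and Gaussian sources (Khemakhem et al., 2020; Kivva et al., 2022; Buchholz et al., 2023), and for observed shifts of a fixed noise law (Saengkyongam et al., 2024). In Theorem 3 the noise is dependent, of unknown form, and changes in an unknown way.

| | Mechanisms | Confounders | Perturbed confounders | Environments |
|---|---|---|---|---|
| backShift, Causal Dantzig | linear | additive | no | few |
| Taeb et al. | linear | additive | if few and dense, or perturbation nearly known | few |
| Montagna and Locatello | invertible | none | – | three |
| Theorem 3 | smooth | additive | any smooth finite-dimensional family | open set |
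| Theorems 9–10 | measurable; generic if $r>0$ | arbitrary | any smooth finite-dimensional family | open set |

*Table 1: Comparison of settings. We need more environments, so our results do not subsume those in the first three rows.*

Several tools are borrowed. The Lie algebra in the proof of Theorem 3 is modelled on the estimation algebras of nonlinear filtering (Brockett and Clark, 1980; Ocone, 1981). Our curvature is the mixture curvature of information geometry (Amari, 1985). The Gaussian heat identity is known to weaken identifiability in mixtures (Ho and Nguyen, 2016); here it is the source of identifiability. Analytic continuation in an exponential family is familiar from Newey and Powell (2003).

### 1.2 Notation

We write $[p]=\{1,\dots,p\}$, and $\mathrm{PA}(j)$ and $\mathrm{CH}(j)$ for parents and children. Finite signed measures carry the total variation norm, and *smooth* means $C^\infty$. For a measure $\rho$, we write $g_\#\rho$ for its image under $g$, $\rho^{(k)}$ for its $k$-th marginal, and $\hat\rho(\xi)=\int e^{i\xi\cdot x}d\rho(x)$. Spatial derivatives of measures are distributional.

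## 2 Modeling framework and equivalent models

### 2.1 Modeling framework

Let $\mathcal D$ be a DAG on $[p]$ and $\mathcal I\subseteq[p]$ a set of targets. The observed variables satisfy

$$X_j=f_j(X_{\mathrm{PA}(j)},H,\epsilon_j)+\delta_j,\qquad j\in[p].\tag{1}$$

The mechanisms $f_j$ are measurable, the $\epsilon_j$ are uniform on $[0,1]$, and $H$ takes values in a Polish space. We have $\delta_j\sim\mathcal N(\mu_j,s_j)$ with $s_j>0$ for $j\in\mathcal I$, and $\delta_j=0$ otherwise. The variables $H,\epsilon_j,\delta_j$ are jointly independent. The law of $H$ is $\pi_u$, which depends smoothly on $u\in\mathbb R^r$. Thus $r$ is the dimension of the latent *perturbation*, and the number of latent variables is unrestricted.

An environment is a parameter $w=(\mu,s,u)$ in a nonempty open set $\mathcal W\subseteq\mathbb R^{2|\mathcal I|+r}$, and $P_w$ is the resulting law of $X$. A *model* is a tuple $\mathsf M=(\mathcal D,f,\mathcal I,\pi,\mathcal W)$. We observe only the set $\mathcal P=\{P_w:w\in\mathcal W\}$, without the labels $w$. We write $P_w^{\mathrm{do}(x_S)}$ for the law of $X$ when $X_S$ is set to $x_S$ in environment $w$.

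The law $P_w$ is the image of the joint law of $(H,\epsilon,\delta)$ under a fixed map. Hence it is smooth in $w$, and it inherits the heat equation from the Gaussian density:

$$\partial_{\mu_j}^2P_w=2\,\partial_{s_j}P_w,\qquad j\in\mathcal I.\tag{2}$$

### 2.2 Equivalent models

**Definition 1 (Equivalence).** A model is *regular* if $w\mapsto P_w$ has injective differential and is a homeomorphism onto $\mathcal P$. Two models are *equivalent* if both are regular and they have the same set $\mathcal P$.

Locally, regularity only removes redundant parameters. The derivatives in $(\mu,s)$ are always linearly independent, by (2) and Lemma 16. So near each point of an open dense set, the constant rank theorem gives a regular model with the same laws after some coordinates of $u$ are frozen.

If $\mathsf M$ and $\mathsf M'$ are equivalent, then

$$P'_{w'}=P_{\Phi(w')}\quad\text{for a diffeomorphism }\Phi:\mathcal W'\to\mathcal W.\tag{3}$$

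Indeed, near any $w$ there is a bounded linear map $\Lambda$ into $\mathbb R^{2|\mathcal I|+r}$ such that $\Lambda P$ is a local diffeomorphism, and there $\Phi=(\Lambda P)^{-1}\circ\Lambda P'$. The same argument applies to $\Phi^{-1}$.

## 3 Identifiability guarantees

Section 3.1 explains why rich heterogeneity and some condition on the latent perturbations are needed. Section 3.2 treats additive latent effects, and Section 3.3 treats the general model (1).

### 3.1 Impossibility results

**Proposition 2 (Finitely many environments).** *Let $p=2$, $\mathcal I=[2]$ and $r=0$. For any finite list of known parameters $w$, there are two models (1) with the same laws at these parameters, such that $X_1$ affects $X_2$ in one and not in the other.*

The proof is in Appendix A. Varying only the means is not enough either. A linear model then produces translates of a single law, and these are compatible with every connectivity matrix.

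Finally, a latent perturbation can imitate an intervention. Let $H\sim\mathcal N(0,u)$ and $H'\sim\mathcal N(0,u')$. The models

$$X_1=H+\delta_1,\quad X_2=H+\delta_2\qquad\text{and}\qquad X_1=H'+\delta_1',\quad X_2=X_1-H'+\delta_2'\tag{4}$$

give the same laws when $(u',s_1',s_2')=(s_1,u,s_2)$ and $\mu'=(\mu_1,\mu_2-\mu_1)$. We next show that under additive confounding, imitation of this kind is the only obstruction.

### 3.2 Equivalence class characterization under additive latent effects

Call a model *additive* if $\mathcal I=[p]$ and

$$X_j=f_j(X_{\mathrm{PA}(j)})+U_j+\delta_j,\qquad U\sim\pi_u,$$

with smooth $f_j$. The law $\pi_u$ on $\mathbb R^p$ is otherwise arbitrary; the model of Taeb et al. has $U=\Gamma H+\epsilon$. The *residual map* $T(x)=x-f(x)$ is a diffeomorphism of $\mathbb R^p$. Let $q_w$ be the density of $T(X)=U+\delta$, and define

$$\mathcal A=\{a\in\mathbb R^p:\ (a\cdot\partial)^2q_w\in\operatorname{im}dq_w\ \text{ for all }w\in\mathcal W\}.$$

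Here $\partial$ is the spatial gradient and $dq_w$ is the differential in $w$. These are the directions along which a little Gaussian noise can be added to the residuals without leaving the family. By (2), $\mathcal A$ contains the coordinate axes. In the first model of (4) it also contains $(1,1)$.

**Theorem 3 (Equivalence class for every latent family).** *Let $\mathsf M$ be a regular additive model.*

*(a) If an additive model with residual map $T'$ is equivalent to $\mathsf M$, then*

$$T=MT'+b\tag{5}$$

*for some $b\in\mathbb R^p$ and some invertible matrix $M$ whose columns lie in $\mathcal A$.*

*(b) Conversely, let $f'$ be smooth mechanisms on any DAG whose residual map satisfies (5) for such $M$ and $b$. Then every $w\in\mathcal W$ has a neighbourhood on which $\mathsf M$ is equivalent to an additive model with mechanisms $f'$.*

The proof is in Appendix B. If two models generate the same family, that family is invariant under both systems of translations and heat flows, and hence under all their commutators. We show that this would force infinite dimension unless the two systems differ by an affine map. The proof of (a) does not use acyclicity, and it applies to any two diffeomorphisms $T,T'$ of $\mathbb R^p$.

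Theorem 3 gives two routes to identifiability. The first restricts only the mechanisms, and the second only the latent family.

**Corollary 4 (Nonlinearity identifies the DAG).** *Let $\mathsf M$ be a regular additive model. Suppose that for each $i$, the constant function $1$ and the functions $\partial_if_j$, $j\in\mathrm{CH}(i)$, are linearly independent. Then, whatever the latent family, $\mathcal D$ is a subgraph of the DAG of every equivalent additive model.*

So $\mathcal D$ is the unique sparsest DAG. This holds even for Gaussian $U$ with a freely varying covariance matrix, where the linear model carries no causal information.

**Corollary 5 (Latent families that identify all mechanisms).** *Let $\mathsf M$ be a regular additive model. If $\mathcal A$ is the union of the coordinate axes, every equivalent additive model has the same mechanisms up to additive constants. This holds in each case below, where $U_0$ has an arbitrary fixed law and is independent of the other summand.*

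*(i) The laws $\pi_u$ span a finite-dimensional linear space.*

*(ii) $U=U_0+G$, where $G$ is bounded in each environment.*

*(iii) $U=U_0+\Gamma H$ with $H\sim\mathcal N(0,u\,\mathrm{Id})$, and $\Gamma\Gamma^T$ does not agree off the diagonal with any matrix $\pm aa^T$.*

Both corollaries are proved in Appendix C. Case (i) covers unknown changes in the proportions of finitely many hidden subpopulations, each arbitrarily confounded. Case (iii) is the latent model of Taeb et al. (2021, Section 3.3), now with no knowledge of $u$. Its condition holds for generic $\Gamma$ once $p\ge4$ and $\dim H\ge2$.

### 3.3 Identifiability of interventional distributions under arbitrary mechanisms

In model (1) the confounders may interact with the treatments, and there is no residual map. We work instead with the geometry of $\mathcal P$.

**Definition 6 (Flat and shifting directions).** A direction $v$ at $w$ is *flat* if $d^2P_w(v,v)\in\operatorname{im}dP_w$. It *shifts* $X_k$ if $[dP_w(v)]^{(k)}=-\partial_xP_w^{(k)}$.

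By the chain rule, both properties are preserved by the reparametrization (3), so they can be read from $\mathcal P$. Let $\mathbf e_j$ be the coordinate direction of $\mu_j$. It is flat by (2). It shifts $X_j$ because $\delta_j$ is independent of the other term in (1).

**Assumption 7** (no imitation)**.** For a dense set of $w\in\mathcal W$, every flat direction that shifts some observed variable is a multiple of some $\mathbf e_j$, $j\in\mathcal I$.

**Assumption 8** (recognizable targets)**.** At some $w$, no flat direction shifts a variable outside $\mathcal I$.

When $\mathcal I=[p]$, Assumption 8 is vacuous. Assumption 7 can then be checked from $\mathcal P$: the directions in question must lie on only $p$ lines.

**Theorem 9 (Nonparametric identifiability).** *Let $\mathsf M$ satisfy Assumption 7, and let $\mathsf M'$ be any equivalent model of the form (1).*

*(a) We have $r'\ge r$. If Assumption 8 holds and $r'=r$, then $\mathcal I'=\mathcal I$.*

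*(b) If $\mathcal I'=\mathcal I$ and $P'_{w'}=P_w$, then $(P'_{w'})^{\mathrm{do}(x_S)}=P_w^{\mathrm{do}(x_S)}$ for every $S\subseteq\mathcal I$ and Lebesgue-almost every $x_S$.*

The proof is in Appendix D. The competitor $\mathsf M'$ need not satisfy either assumption. Under both assumptions, every explanation with the fewest latent parameters has the correct targets and the correct effects of those targets. When $\mathcal I=[p]$, taking $S=[p]\setminus\{k\}$ identifies which variables have a direct effect on the law of $X_k$.

It remains to ask when the assumptions hold. Write $H=(H_l)_l$, with at most countably many Polish components. Let $f_j$ depend on $H$ only through a prescribed subvector $H_{L_j}$, with every $l$ in some $L_j$. The laws $P_w$ depend on $f_j$ only through the Markov kernel $\kappa_j(x,h)=\operatorname{law}f_j(x,h,\epsilon_j)$, and every kernel arises in this way.

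The tuples $\kappa=(\kappa_j)$ form a complete metric space under $\sum_j\sup_{x,h}\|\kappa_j(x,h)-\tilde\kappa_j(x,h)\|$. We call a property *generic* if it holds on a dense $G_\delta$ subset. Boeken et al. (2024) use a similar notion, and a similar interpolation argument, to show that faithfulness is typical.

**Theorem 10 (Validity of the assumptions).**

*(a) If $r=0$, every model (1) is regular near each $w$ and satisfies Assumption 7.*

*(b) Fix $\mathcal D,\mathcal I,\mathcal W,(L_j)$ and any smooth family $u\mapsto\pi_u$ with injective differential. For generic mechanisms, each point of an open dense subset of $\mathcal W$ has a neighbourhood on which the model is regular and satisfies Assumptions 7 and 8.*

The proof is in Appendix E. In (b), the latent perturbation is fixed first and may be adversarial. For example, it may consist of Gaussian interventions on the latent variables, as in (4).

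## 4 Learning from finitely many environments

By Proposition 2, finitely many environments do not give exact nonparametric identification. We can either restrict the class of models or estimate local effects approximately.

### 4.1 Analytic parametric classes

**Proposition 11 (One more environment than parameters).** *Let $\mathsf M_\theta$, for $\theta$ in an open set $\Theta\subseteq\mathbb R^D$, be regular models with a common $\mathcal W$. Suppose that $\int g\,dP_{\theta,w}$ is real-analytic in $(\theta,w)$ for a class of functions $g$ that separates these laws. Fix $\theta^\star$ and draw $w_1,\dots,w_{D+1}$ from a joint density. Almost surely, every $\mathsf M_\theta$ whose family contains all the laws $P_{\theta^\star,w_e}$ is equivalent to $\mathsf M_{\theta^\star}$ after both are restricted to suitable nonempty open sets.*

The results of Section 3 then apply to these restrictions. The proof, in Appendix F, is a dimension count in the manner of Sontag (2002).

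### 4.2 A spectral algorithm for weak interventions

Let $\mathcal I=[p]$, let $r$ be known, and put $\bar p=p+r$. We now drop Gaussianity. In environment $e\in[m]$, let $H\sim\pi_{u_0+\eta\zeta_e}$ and $\delta=\eta\,\Xi^e$, where $\eta>0$ is small. The coordinates of $\Xi^e$ are independent, with arbitrary fixed laws having finite third moments, means $\mu_e$ and variances $s_e$. Put $z_e=(\mu_e,\zeta_e)\in\mathbb R^{\bar p}$. None of these quantities is known. We observe $n$ independent samples per environment.

Fix features $\varphi:\mathbb R^p\to\mathbb R^N$ whose first $p$ coordinates are $x$. Let $F(t,\zeta)$ be the mean of $\varphi(X)$ when $\delta\equiv t$ and $u=u_0+\zeta$. The goal is the matrix of *average total effects* $A_{kj}=\partial_{t_j}F_k(0)$, $j,k\in[p]$. In a linear model, $A=(\mathrm{Id}-B)^{-1}$.

**Assumption 12** (informative features)**.** $F$ is $C^3$, with bounded third derivatives for $t\in\mathbb R^p$ and $\zeta$ near $0$. The vectors $\partial_iF(0)$ and $\partial_i\partial_jF(0)$, $i\le j\le\bar p$, are linearly independent. The variance of $\varphi(X)$ is bounded uniformly in $e$ and small $\eta$.

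**Assumption 13** (heterogeneous environments)**.** The matrix with rows $(1,z_e,(z_{ei}z_{ej})_{i\le j},s_e)$ has full column rank.

Assumption 13 holds generically once $m\ge\binom{\bar p+2}{2}+p$. Assumption 12 is more restrictive than Assumption 7 in one respect: it excludes latent families with flat directions of their own, such as mixtures.

**Algorithm 1** (average total effects from unlabelled environments)

1. Form the $m\times N$ matrix of sample means of $\varphi$ and centre its columns. Let $y_e\in\mathbb R^{\bar p}$ be the rows of the matrix of its leading $\bar p$ left singular vectors.
2. Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the leading $\bar p+\binom{\bar p+1}{2}$ left singular vectors.
3. Let $\mathcal L$ be the leading $p$-dimensional right singular subspace of the map $C\mapsto\Pi\,(y_e^TCy_e)_{e\le m}$ on symmetric matrices.
4. Draw independent standard Gaussian $C_1,C_2\in\mathcal L$. Let $g_1,\dots,g_p$ be eigenvectors of $C_1C_2^+$ for its $p$ eigenvalues of largest modulus, where $C_2^+$ is the rank-$p$ truncated pseudoinverse.
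5. Form the columns $\sum_e(y_e^Tg_j)\bar X_e$, where $\bar X_e$ is the sample mean of $X$. Permute them to maximize the absolute product of the diagonal. Rescale them to unit diagonal and output the result $\hat A$.

Step 4 is the diagonalization method of Leurgans et al. (1993), and Step 5 follows Shimizu et al. (2006). The algorithm needs only matrix decompositions and one assignment problem.

**Theorem 14 (Consistency).** *Under Assumptions 12 and 13, with $m$ fixed, $\eta\to0$ and $n\eta^4\to\infty$,*

$$\|\hat A-A\|=O_P\big(\eta+\eta^{-2}n^{-1/2}\big).$$

The proof is in Appendix G.

## 5 Discussion and future work

When unknown Gaussian interventions vary in both mean and variance, identifiability requires neither linearity nor a bound on the number of confounders. What matters is whether the latent perturbations can imitate the interventions.

Several questions remain. We do not know whether Theorem 3 holds when only the variances change. Theorem 9 reaches large interventions by analytic continuation, and we give no stability bound for that step. The constant in Theorem 14 depends on the conditioning in Assumptions 12 and 13, and we have not evaluated Algorithm 1 numerically. An estimator for strong interventions would be a natural next step.

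# Supplementary Material

Throughout, the variables are numbered in a topological order of $\mathcal D$.

## A Proof of Proposition 2

Let $\phi$ be the standard normal density and $\phi_e$ the density of $\delta_1$ in environment $e$. A linear combination of the $\phi_e$ is analytic and vanishes at infinity, so it cannot equal $1$ on $[0,1]$. Projecting in $L^2[0,1]$, we obtain a bounded $g$, supported on $[0,1]$, with $\int g=1$ and $\int g\phi_e=0$ for all $e$.

Let $H\sim\mathcal N(0,1)$, $X_1=H+\delta_1$ and $X_2=Y+\delta_2$. Given $(X_1,H)$, let $Y$ be Bernoulli with success probability

$$\tfrac12+c\,1\{|X_1|\le1\}\,g(X_1-H)/\phi(H).$$

This lies in $[0,1]$ for small $c$. The contribution of $c$ to the density of $(X_1=x,Y=1)$ is $c\,1\{|x|\le1\}\int g\phi_e=0$. So the observed laws do not depend on $c$. Under $\mathrm{do}(X_1=x)$, however, $Y$ has mean $\frac12+c\,1\{|x|\le1\}$. Compare $c=0$ with $c>0$. ∎

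## B Proof of Theorem 3

We first note that for a probability density $q$ and a polynomial $c$,

$$c(\partial)q=0\ \Longrightarrow\ c=0,\tag{6}$$

because $\hat q\neq0$ near the origin. The main step is the following lemma.

**Lemma 15 (Rigidity).** *Let $q$ be a real-analytic probability density on $\mathbb R^p$, and let $V=a(z)\cdot\partial+a_0(z)$ have smooth real coefficients. Let $\mathfrak g$ be the complex Lie algebra of differential operators generated by $V$, $V^2$ and all $\partial_j,\partial_j^2$. If $\mathfrak gq=\{Lq:L\in\mathfrak g\}$ is finite-dimensional, then $a$ is constant.*

*Proof.* Let $\mathfrak g_k$ be the space of elements of order at most $k$.

*Step 1: each $\mathfrak g_k$ is finite-dimensional.* Consider the vectors $J_\alpha(z)=(\partial^{\alpha+\beta}q(z))_{|\beta|\le k}$. At $z=0$ they span their ambient space. Otherwise some nonzero $c$ of degree at most $k$ would make all derivatives of $c(\partial)q$ vanish at $0$, contradicting analyticity and (6). So for some $n$, the $J_\alpha(z)$ with $|\alpha|\le n$ span at $z=0$. By analyticity of a nonzero minor, they span for a dense set of $z$.

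For $L\in\mathfrak g_k$, let $L^{(\alpha)}$ be obtained by applying $\partial^\alpha$ to the coefficients of $L$. It is an iterated commutator of $L$ with the $\partial_j$, so it lies in $\mathfrak g_k$. Suppose that $L^{(\alpha)}q=0$ for all $|\alpha|\le n$. Repeated use of $L\partial_j=\partial_jL-[\partial_j,L]$ gives $L\partial^\alpha q=0$ for $|\alpha|\le n$. The coefficients of $L$ then vanish on a dense set, so $L=0$. Hence $L\mapsto(L^{(\alpha)}q)_{|\alpha|\le n}$ embeds $\mathfrak g_k$ in a finite power of $\mathfrak gq$.

*Step 2: all coefficients are polynomials.* The maps $\operatorname{ad}\partial_j=[\partial_j,\cdot]$ commute on $\mathfrak g_k$. Suppose that $\operatorname{ad}\partial_j$ has an eigenvalue $\zeta_j\ne0$. Its eigenspace contains a joint eigenvector, which must have the form $L=e^{\zeta\cdot z}c(\partial)$ with $c\ne0$. Then

$$(\operatorname{ad}\partial_j^2)^nL=e^{\zeta\cdot z}(2\zeta_j\partial_j+\zeta_j^2)^nc(\partial),\qquad n\ge0.$$

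By (6), these operators send $q$ to linearly independent functions, a contradiction. So every $\operatorname{ad}\partial_j$ is nilpotent on $\mathfrak g_k$, which proves the claim.

*Step 3: $\mathfrak g$ is finite-dimensional.* By (6), the space $\mathfrak c$ of constant-coefficient elements of $\mathfrak g$ is finite-dimensional. Let $n_0$ bound their orders. If $L=\sum_{|\alpha|\le n}z^\alpha c_\alpha(\partial)$ lies in $\mathfrak g$ and $|\alpha|=n$, then

$$\prod_j(\operatorname{ad}\partial_j^2)^{\alpha_j}L=2^n\alpha!\,\partial^\alpha c_\alpha(\partial)\in\mathfrak c.$$

This follows from $[\partial_j^2,g]=2(\partial_jg)\partial_j+(\partial_j^2g)$: a term survives only if each of the $n$ commutators takes exactly one derivative of a monomial of degree $n$.

Thus the degree in $z$ is at most $n_0$, and each leading coefficient $c_\alpha$ lies in a fixed finite-dimensional space. The filtration of $\mathfrak g$ by degree in $z$ therefore has finitely many steps, each of finite dimension.

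*Step 4: $a$ is constant.* Put $v(z,\xi)=a(z)\cdot\xi$. The operator $G=\sum_j\partial_j^2+V^2\in\mathfrak g$ has principal symbol $h=\sum_j\xi_j^2+v^2$. Consider the Hamiltonian vector field

$$\mathcal X=\sum_j\big(\partial_{\xi_j}h\,\partial_{z_j}-\partial_{z_j}h\,\partial_{\xi_j}\big).$$

If $L$ has order one and symbol $\ell$, then $(\operatorname{ad}G)^nL$ has order at most $n+1$, and its symbol of that order is $\mathcal X^n\ell$. Orders in $\mathfrak g$ are bounded by Step 3. Taking $L=\partial_j$ and $L=V$ gives $\mathcal X^n\xi_j=\mathcal X^nv=0$ for large $n$.

Along any local integral curve of $\mathcal X$, the functions $\xi_j$ and $v$ are therefore real polynomials in time. The sum of their squares is $h$, which is constant along the curve. Leading coefficients of squares cannot cancel, so each polynomial is constant. Hence $0=\mathcal X\xi_j=-\partial_{z_j}(v^2)$ everywhere. For each $\xi$, the continuous function $a(z)\cdot\xi$ has constant square, so it is constant. ∎

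*Proof of Theorem 3(a).* Call a spatial differential operator $L$ with smooth coefficients *tangent* if there is a smooth complex vector field $Z$ on $\mathcal W$ with $Lq_w=(Zq)_w$ for all $w$. Derivatives in $w$ commute with spatial operators. So for two tangent operators,

$$L_1L_2q=Z_2Z_1q,\qquad [L_1,L_2]q=[Z_2,Z_1]q.\tag{7}$$

The tangent operators thus form a Lie algebra. It contains $\partial_j$ and $\partial_j^2$, since $\partial_{\mu_j}q=-\partial_jq$ and $\partial_{s_j}q=\frac12\partial_j^2q$.

Let $S=T\circ T'^{-1}$, so that $q_{\Phi(w')}=S_\#q'_{w'}$ by (3). Fix $k$, and put $a_k=(\partial_kS)\circ S^{-1}$ and $V\rho=\operatorname{div}(a_k\rho)$. The chain rule, applied to test functions, gives $S_\#\partial_k=VS_\#$. Therefore

$$\partial_{\mu_k'}q_{\Phi(w')}=-Vq_{\Phi(w')},\qquad \partial_{s_k'}q_{\Phi(w')}=\tfrac12V^2q_{\Phi(w')}.$$

So $V$ and $V^2$ are tangent, and $\mathfrak gq_w$ lies in the complexification of the finite-dimensional space $\operatorname{im}dq_w$. The density $q_w$ is a Gaussian convolution, hence analytic. By Lemma 15, $a_k$ is constant. As this holds for all $k$, we have $S(y)=My+b$, where $M$ is invertible with columns $a_k$. Since $V^2=(a_k\cdot\partial)^2$ is tangent, $a_k\in\mathcal A$. ∎

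*Proof of Theorem 3(b).* Let $a_k$ be the columns of $M$. Each of the $2p$ operators $-a_k\cdot\partial$ and $\frac12(a_k\cdot\partial)^2$ maps $q_w$ into $\operatorname{im}dq_w$. As $dq_w$ is injective, each defines a unique smooth real vector field on $\mathcal W$. These fields commute by (7), and they are pointwise independent by (6).

Near the given point we can therefore choose coordinates $(\mu',\sigma,u')\in(-2\varepsilon,2\varepsilon)^{2p+r}$, centred there, in which the fields are $\partial_{\mu_k'}$ and $\partial_{\sigma_k}$. Taking Fourier transforms and integrating gives

$$\hat q_{(\mu',\sigma,u')}(\xi)=\hat q_{(0,-\varepsilon\mathbf 1,u')}(\xi)\exp\sum_k\Big(i\mu_k'\,a_k\cdot\xi-\tfrac12(\sigma_k+\varepsilon)(a_k\cdot\xi)^2\Big).$$

Restrict to $|\sigma_k|<\varepsilon$ and put $s_k'=\sigma_k+\varepsilon$. Then $T(X)$ has the law of $Y+M\delta'$, where $Y\sim q_{(0,-\varepsilon\mathbf 1,u')}$ and $\delta'\sim\mathcal N(\mu',\operatorname{diag}s')$ are independent. So $T'(X)$ has the law of $U'+\delta'$ with $U'=M^{-1}(Y-b)$. The law of $U'$ depends smoothly on $u'$ alone, which gives the required model. ∎

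## C Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* Put $N=M^{-1}$ in (5). Then

$$\partial_iT_k'=N_{ki}-\sum_{j\in\mathrm{CH}(i)}N_{kj}\,\partial_if_j.$$

For $i=k$ the left side is $1$, so linear independence gives $N_{kk}=1$. If $i\to k$ in $\mathcal D$, the coefficient of $\partial_if_k$ is therefore nonzero. Hence $\partial_iT_k'\not\equiv0$, and $i\to k$ in $\mathcal D'$. ∎

*Proof of Corollary 5.* If $\mathcal A$ is the union of the axes, (5) gives $T_k'=\lambda_kT_{\tau(k)}+\text{const}$ for a permutation $\tau$. Since $\partial_kT_k'=1$, the function $T_{\tau(k)}$ depends on $x_k$, so $\tau(k)\ge k$. Hence $\tau$ is the identity and $\lambda_k=1$.

Now suppose that $a\in\mathcal A$ lies on no axis, so that $(a\cdot\xi)^2$ has a nonzero cross term. Follow the vector field of $\frac12(a\cdot\partial)^2$ from any $w$. Along this curve, $\hat q_{w(t)}=\hat q_w\,e^{-t(a\cdot\xi)^2/2}$. Thus, for small $t$ and smooth real $\alpha_j,\beta_j$ vanishing at $0$,

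$$\hat\pi_{u(t)}(\xi)=\hat\pi_u(\xi)\exp\Big(-\tfrac t2(a\cdot\xi)^2+\sum_j\big(i\alpha_j(t)\xi_j+\beta_j(t)\xi_j^2\big)\Big).\tag{8}$$

We derive a contradiction in each case.

(i) Let $E$ be the complex span of the $\hat\pi_u$ over all $u$ occurring in $\mathcal W$. Differentiating (8) at $t=0$ shows that for each such $u$, some polynomial $\ell_u$ of degree exactly two satisfies $\ell_u\hat\pi_u\in E$.

The $\mathbb C[\xi]$-module generated by $E$ is finitely generated. It is torsion-free because it consists of continuous functions. It therefore embeds in some $\mathbb C[\xi]^n$; define the degree of an element as the largest degree of its coordinates. The maximal degree on $E$ is finite and is attained at some $\hat\pi_u$, since these functions span $E$. But $\ell_u\hat\pi_u$ has larger degree.

(ii) Cancel the characteristic function of $U_0$ in (8) near $\xi=0$. Both remaining sides are entire, so we may put $\xi=-iy$ with $y\in\mathbb R^p$. The log moment generating function of a bounded vector is $O(|y|)$. So the quadratic part of the exponent vanishes, which is false for $t\ne0$.

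(iii) After the same cancellation, $(u(t)-u)\Gamma\Gamma^T$ agrees off the diagonal with $t\,aa^T$, whose off-diagonal part is nonzero. This is excluded by hypothesis. ∎

## D Proof of Theorem 9

(a) Let $w=\Phi(w')$ and $v_k=d\Phi_{w'}(\mathbf e_k')$ for $k\in\mathcal I'$. These directions are linearly independent, each is flat, and $v_k$ shifts $X_k$. On the dense set of Assumption 7, it follows that $v_k=\lambda_k\mathbf e_{\tau(k)}$ for an injection $\tau:\mathcal I'\to\mathcal I$.

So $|\mathcal I'|\le|\mathcal I|$. By (3), $2|\mathcal I'|+r'=2|\mathcal I|+r$, and hence $r'\ge r$. Under Assumption 8 we have $\mathcal I'\subseteq\mathcal I$, and then $r'=r$ forces equality.

(b) Now $\tau$ is a permutation. The law of $X_k$ does not depend on $\mu_j$ for $j>k$, while $\partial_xP_w^{(k)}\ne0$. So $\tau(k)\le k$, and $\tau$ is the identity. Since $\mathbf e_k$ also shifts $X_k$, we get $\lambda_k=1$. By continuity, $d\Phi(\mathbf e_k')=\mathbf e_k$ everywhere.

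Write $w+t$ for the parameter with $\mu$ replaced by $\mu+t$. Equation (1) defines $P_{w+t}$ for all $t\in\mathbb R^{\mathcal I}$. We have shown that $P'_{w'+t}=P_{w+t}$ for small $t$. For bounded $g$, the map $t\mapsto\int g\,dP_{w+t}$ is a Gaussian convolution of a bounded function, hence analytic. So the equality holds for all $t$.

Finally, for $S\subseteq\mathcal I$ and measurable $g\ge0$,

$$\int_{\mathbb R^S}\int g\,dP_{w+t}\,dt=\int_{\mathbb R^S}\int g\,dP_w^{\mathrm{do}(x_S)}\,dx_S.\tag{9}$$

To see this, note that integration over $t$ replaces the law of $\delta_S$ by Lebesgue measure. Given $(H,\epsilon,\delta_{S^c})$, the map $\delta_S\mapsto X_S$ adds to each coordinate a measurable function of the earlier ones, so it preserves Lebesgue measure. The other coordinates of $X$ solve (1) with $X_S$ held fixed. This proves (9).

The left side of (9) is the same in both models. Take $g(x)=1_B(x_S)1_C(x)$, with $B$ any bounded Borel set and $C$ in a countable generating algebra. The claim follows. ∎

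## E Proof of Theorem 10

**Lemma 16 (Acyclic systems preserve polynomial information).** *In every model (1), $c(\partial_\mu)P_w\ne0$ for every $w$ and every nonzero polynomial $c$.*

*Proof.* Let $P^{[k]}$ be the law of $(X_1,\dots,X_k)$, with $P^{[0]}=1$. We show by induction that $c(\partial_\mu)P^{[k]}\neq0$ for nonzero $c$ in the variables $\xi_j$, $j\in\mathcal I\cap[k]$. The case $k=0$ is clear. If $k\notin\mathcal I$, integrate out $x_k$.

If $k\in\mathcal I$, write $c=\xi_k^nc_1$ with $c_0:=c_1|_{\xi_k=0}\ne0$. We have $\partial_{\mu_k}P^{[k]}=-\partial_{x_k}P^{[k]}$ identically in $w$. So $c(\partial_\mu)P^{[k]}=0$ would mean that $\partial_{x_k}^n$ annihilates the finite measure $c_1(\partial_\mu)P^{[k]}$. Its Fourier transform is continuous and vanishes for $\xi_k\ne0$, so this measure is zero. Integrating out $x_k$ gives $c_0(\partial_\mu)P^{[k-1]}=0$, a contradiction. ∎

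Write $P_w=K_{\mu,s}\pi_u$, where $K_{\mu,s}$ is linear on signed measures. Fix $w$ and let $J=\operatorname{span}\{\partial_u^\beta\pi_u:|\beta|\le2\}$. Consider two conditions at $w$.

- **(G1)** The linear map $c\otimes\rho\mapsto c(\partial_\mu)K_{\mu,s}\rho$ is injective on $\mathbb R[\xi_{\mathcal I}]_{\deg\le4}\otimes J$.
- **(G2)** For each $k$, no direction in $E_k$ shifts $X_k$. Here $E_k$ consists of the directions with zero $\mu_k$- and $s_k$-components, or of all directions if $k\notin\mathcal I$.

**Lemma 17 (Flat directions).** *If $d\pi_u$ is injective and (G1) holds, then $dP_w$ is injective, and every flat direction is either a multiple of some $\mathbf e_j$ or moves $u$ alone.*

*Proof.* For $v=(\alpha,\beta,\gamma)$, put $D=\sum_j(\alpha_j\xi_j+\frac12\beta_j\xi_j^2)$, $\dot\pi=d\pi_u(\gamma)$ and $\ddot\pi=d^2\pi_u(\gamma,\gamma)$. By (2), $dP_w(v)$ and $d^2P_w(v,v)$ are the images of

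$$D\otimes\pi_u+1\otimes\dot\pi\qquad\text{and}\qquad D^2\otimes\pi_u+2D\otimes\dot\pi+1\otimes\ddot\pi.$$

As $D$ has no constant term, the first tensor vanishes only if $v=0$.

If $v$ is flat, comparing nonconstant terms gives $(D^2-\tilde D)\otimes\pi_u+2D\otimes\dot\pi=0$ for some $\tilde D\in\operatorname{span}\{\xi_j,\xi_j^2\}$. If $\gamma\ne0$, then $\dot\pi$ is nonzero with total mass zero. It is therefore linearly independent of $\pi_u$, and $D=0$. If $\gamma=0$, then $D^2=\tilde D$. So $D$ is linear and its square has no cross terms, which makes $v$ a multiple of some $\mathbf e_j$. ∎

*Proof of Theorem 10.* A smooth map with injective differential at a point is an embedding near that point. For $r=0$, Lemma 16 gives (G1), so (a) follows from Lemma 17.

For (b), note that directions moving $u$ alone lie in every $E_k$. So (G1) and (G2) together give the conditions of Assumptions 7 and 8 at $w$. By Baire's theorem, applied along a countable dense set of $w$, it suffices to show that each of (G1) and (G2) is generic at a fixed $w$.

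The conditional law of $X$ given $(H,\delta)$ is multilinear in $\kappa$, and it is Lipschitz in $\kappa$ uniformly in $(H,\delta)$. Hence each measure $c(\partial_\mu)K_{\mu,s}\rho$ is continuous in $\kappa$ and polynomial along segments.

*(G1) is open and dense.* Openness is clear because the domain of the map is finite-dimensional. For density it suffices to find one $\tilde\kappa$ satisfying (G1). Indeed, on the segment from any $\kappa$ to $\tilde\kappa$, a suitable determinant is then a nonzero polynomial, so (G1) fails at only finitely many points.

Let $g_j$ be a Borel injection of the range of $H_{L_j}$ into the Cantor set $\mathcal C\subset\mathbb R$, and let $\tilde\kappa$ describe $X_j=g_j(H_{L_j})+\delta_j$. The map $g=(g_j)$ is a Borel injection of a Polish space. By the Lusin–Souslin theorem it maps Borel sets to Borel sets, so $g_\#$ is injective.

Suppose that $\sum_\alpha\partial_\mu^\alpha K_{\mu,s}\rho_\alpha=0$, and put $\nu_\alpha=g_\#\rho_\alpha$. Gaussian convolution is injective, so $\sum_\alpha(-\partial)^\alpha\nu_\alpha=0$. If some $\nu_\alpha$ is nonzero, choose one with $|\alpha|$ minimal. For a relatively clopen set $B\subseteq\mathcal C^p$, take a test function equal to $x^\alpha$ near $B$ and to $0$ near $\mathcal C^p\setminus B$. It gives $\alpha!\,\nu_\alpha(B)=0$. These sets form an algebra generating the Borel sets of $\mathcal C^p$, so $\nu_\alpha=0$, a contradiction. Hence all $\rho_\alpha$ vanish.

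*(G2) is generic.* For each $k$ and $n$, the set of $\kappa$ for which some $v\in E_k$ with $|v|\le n$ shifts $X_k$ is closed, by compactness. We show that it has empty interior.

Given $\kappa$ and $t\in(0,1)$, replace $\kappa_k$ by its mixture with the point mass at $y$, with weight $t$ on the latter. The law of $X_k$ becomes $(1-t)P_w^{(k)}+tG_y$, where $G_y$ is the law of $y+\delta_k$. Directions in $E_k$ do not change $G_y$. So if one of them shifts $X_k$ in the new model, then $\partial_xG_y$ lies in the span of $\partial_xP_w^{(k)}$ and $[\operatorname{im}dP_w]^{(k)}$, computed in the original model.

This span is finite-dimensional and does not depend on $y$. The distributions $\partial_xG_y$ are linearly independent, as their Fourier transforms show. So all but finitely many $y$ give a model outside the closed set, and $t$ can be arbitrarily small. ∎

## F Proof of Proposition 11

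Let $d=\dim\mathcal W$, $m=D+1$ and $Z=\{(\theta,w,w'):P_{\theta,w'}=P_{\theta^\star,w}\}$. Exhaust $\Theta\times\mathcal W^2$ by increasing finite unions $K_n$ of compact boxes. The ring of functions analytic near a compact box is Noetherian (Frisch, 1967). So on each box, $Z$ is defined by finitely many analytic equations.

The projection $Y$ of $Z\cap K_n$ to $(\theta,w)$ is therefore definable in the o-minimal structure $\mathbb R_{\rm an}$. In this structure, subsets of $\mathbb R^d$ with empty interior have dimension less than $d$. The dimension of a family is at most that of its base plus that of its largest fibre, and projections do not raise dimension (van den Dries and Miller, 1996).

Consider the tuples $(\theta,w_1,\dots,w_m)$ with every $w_e\in Y_\theta\setminus\operatorname{int}Y_\theta$. They form a set of dimension at most $D+m(d-1)<md$, so their projection to $\mathcal W^m$ is null. Almost surely the sample avoids these null sets for all $n$.

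If $\theta$ fits the sample, then all $w_e$ lie in $Y_\theta$ for some $n$, and hence one of them is an interior point. Near that point, $P_\theta^{-1}\circ P_{\theta^\star}$ is defined and is smooth by the argument for (3). It is an injective immersion between sets of equal dimension, so its image is open. This is the required equivalence. ∎

## G Proof of Theorem 14

Put $\varepsilon=\eta+\eta^{-2}n^{-1/2}$. By Taylor's theorem, independence of the coordinates of $\Xi^e$, and Chebyshev's inequality, the sample mean of $\varphi$ in environment $e$ is

$$F(0)+\eta\sum_iz_{ei}\,\partial_iF(0)+\frac{\eta^2}2\Big(\sum_{i,j}z_{ei}z_{ej}\,\partial_i\partial_jF(0)+\sum_{j\le p}s_{ej}\,\partial_j^2F(0)\Big)+O_P(\eta^2\varepsilon).$$

View functions of $e$ as vectors in $\mathbb R^m$. Let $\mathcal S_1$ be spanned by the centred vectors $z_i$. Let $\mathcal S_2$ be spanned by

$$\mathbf 1,\qquad z_i,\qquad z_iz_j\ (i<j),\qquad z_j^2+s_j\ (j\le p),\qquad z_j^2\ (j>p).$$

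By Assumptions 12 and 13, the centred first-order term has column space $\mathcal S_1$ and nonzero singular values of order $\eta$. The centred sum of the first- and second-order terms has column space $\mathcal S_2\cap\mathbf 1^\perp$, and its nonzero singular values are at least a constant times $\eta^2$.

A perturbation $E$ moves the leading singular subspaces of a matrix with least nonzero singular value $\sigma$ by $O(\|E\|/\sigma)$ (Wedin, 1972). So Steps 1 and 2 recover $\mathcal S_1$ and $\mathcal S_2^\perp$ with error $O_P(\varepsilon)$. The law of the output is unchanged by an orthogonal transformation of the $y_e$. We may therefore assume that $y_e=G(z_e-\bar z)+O_P(\varepsilon)$ for a fixed invertible $G$, whose columns we denote by $G_j$.

Consider the remaining steps at these exact limits. Modulo $\mathcal S_2$, a quadratic function of $z$ retains only its terms $z_j^2$ with $j\le p$. Hence

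$$\Pi\,(y_e^TCy_e)_e=\sum_{j\le p}(G_j^TCG_j)\,\Pi z_j^2.$$

The vectors $\Pi z_j^2$ are independent by Assumption 13. So this map has rank $p$, and $\mathcal L=\operatorname{span}\{G_jG_j^T:j\le p\}$.

With $\bar G=(G_1,\dots,G_p)$, write $C_i=\bar GD_i\bar G^T$ for diagonal $D_i$. Then $C_1C_2^+=\bar GD_1D_2^{-1}\bar G^+$. Almost surely it has $p$ distinct nonzero real eigenvalues, with eigenvectors $G_1,\dots,G_p$.

Since $\sum_ey_e=0$ and $\sum_ey_ey_e^T=\mathrm{Id}$, we have

$$\eta^{-1}\sum_e\bar X_ey_e^T=J_0G^{-1}+O_P(\varepsilon),$$

where $J_0$ is the Jacobian at $0$ of the first $p$ coordinates of $F$. Multiplying by $G_j$ gives the $j$-th column of $A$. By acyclicity, $A$ is triangular with unit diagonal, so exactly one ordering of its columns has a nonzero diagonal product. At the exact limits, Step 5 therefore returns $A$.

Finally, realize $C_1,C_2$ as projections onto $\mathcal L$ of two independent standard Gaussian symmetric matrices, and condition on those matrices. At the exact limits, the relevant singular value gaps are positive, the nonzero eigenvalues are simple, and the optimal permutation is unique. So Steps 3–5 are almost surely locally Lipschitz there, and $\|\hat A-A\|=O_P(\varepsilon)$. ∎
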